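# Error Accumulation in Windowed Latent Dynamics Depends on the Order of Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** WeldNet (Dahal, Cheng, Liu, Lai and Liao) predicts an evolution by chaining one latent model per time window. Its approximation theory reaches accuracy $\epsilon$ over $T$ links by making each link accurate to about $\epsilon/T$. We study when this loss is necessary. For $T$ exactly known maps of $[0,1]^d$ whose consecutive compositions are uniformly Lipschitz, we count the latent codes needed by a surrogate that is $\epsilon$-accurate from every state and every start time. If each link is built from nearby maps only, as in parallel training, the answer is $\Theta((T/\epsilon)^d)$, so the loss is sharp. If the links are built forward in time, the answer is $\Theta((\log T/\epsilon)^d)$ for $T\le 2^{1/\epsilon}$, and it is unbounded in $T$ when $d\ge2$. These forward lower bounds use maps that are not onto. If the links are built backward in time, polynomially many codes in $1/\epsilon$ suffice for every $T$, and the answer is $\Theta(1/\epsilon)$ when $d=1$. No contraction is assumed. The upper bounds are realized by ReLU networks of latent dimension $2d+1$ that tolerate a small error at every step.

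**Keywords.** model reduction, latent dynamics, error accumulation, finite precision, lower bounds

## 1. Introduction

Reduced models of evolution equations are usually run autoregressively. A state is encoded once, its latent code is advanced many times, and the result is decoded. Each advance commits an error, and these errors persist unless the dynamics contract them.

WeldNet [1] splits time into windows, learns a latent model in each, and joins neighbouring models by transcoders. Its theory assumes that the evolution between any two times is Lipschitz with one fixed constant, and it bounds the total error by summing the errors of the pieces. This leads to transcoders of width $(S/\epsilon)^d$ for $S$ segments, and to a general propagator of width $(T/\epsilon)^d$ for $T$ steps. Summation also underlies more recent estimates over windows [2, Section 5.3].

Bounds independent of the horizon are known under other hypotheses. Nonlinear systems have finite symbolic models when nearby trajectories converge to each other [3]. Linear time-varying systems have reduced models with controlled error in the Hankel norm [4]. Neither result covers nonlinear dynamics that are merely stable.

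In this work, we show that the cost of a long horizon depends on the order in which the links are built. WeldNet trains its windows independently, which permits parallel computation. We compare this with building the links from first to last and from last to first. Cost is measured by the number of distinct latent codes, that is, by the precision at which the latent state must be kept.

The main contributions are the following. All concern maps of $[0,1]^d$ with uniformly Lipschitz compositions.

1. **Parallel training.** The optimal number of codes is $\Theta((T/\epsilon)^d)$. The lower bound holds for smooth flows that satisfy all the assumptions of [1].
2. **Forward training.** $O((\log T/\epsilon)^d)$ codes suffice. When maps need not be onto and predictions may start at any time, this is optimal for $T\le2^{1/\epsilon}$, and $\Omega(\epsilon^{-d}(\log T)^{d-1})$ codes are necessary for every $T$.
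3. **Backward training.** $O(\epsilon^{-\gamma})$ codes suffice for every $T$, where $\gamma$ depends only on the dimension and the Lipschitz constant. For $d=1$, the optimal number is $\Theta(1/\epsilon)$.
4. **Network realization.** The upper bounds give ReLU networks of latent dimension $2d+1$ with proportionally many neurons per link.

The first result is a variant of lower bounds for deterministic approximate counting [7, 8]. The second and third are the main new results. The forward upper bound uses union by size [9]. The forward lower bound labels codes by boxes and follows a potential built from them, a device close to that of Wang [8]. The backward construction adapts Colcombet's deterministic version [6] of Simon's factorization forests [5]. Those theorems concern finite semigroups. In a metric version, each level of the factorization adds an error, and the number of levels grows too quickly for these errors to be summed. The new step is a packing argument showing that only a bounded number of levels contribute.

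**Organization.** Section 2 introduces the model, Section 3 states the theorems, and Section 4 concludes. The proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $X=[0,1]^d$. The norm $|\cdot|$ is the maximum norm, $\mathbf e_i$ is the $i$th unit vector, and logarithms are in base 2. A $\delta$-net is a subset within distance $\delta$ of every point. A map is nonexpansive if it is 1-Lipschitz.

## 2. Windowed Surrogates for Model Reduction

### 2.1. Evolutions and Surrogates

Let $p_1,\dots,p_T:X\to X$, and put $F_{s,t}=p_t\circ\cdots\circ p_{s+1}$, with $F_{t,t}$ the identity. In the setting of [1], $p_t$ is the oracle latent map across one time step or one window.

**Assumption 2.1 (Stability).** Every $F_{s,t}$ with $0\le s\le t\le T$ is $L$-Lipschitz.

**Definition 2.2 (Surrogate).** A surrogate with $N$ codes consists of encoders $E_t:X\to[N]$ and decoders $D_t:[N]\to X$ for $0\le t\le T$, and transitions $q_t:[N]\to[N]$ for $t\in[T]$. It is *$\epsilon$-accurate* if
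$$|D_t\,q_t\cdots q_{s+1}E_s(x)-F_{s,t}(x)|\le\epsilon\qquad\text{for all }x\in X,\ 0\le s\le t\le T.$$
We call $(E_t,D_t,q_t)$ its $t$th *link*.

This is the setting of the general propagator lemma in [1, Appendix B.3], which also requires accuracy from every start time and does not require the maps to be onto.

### 2.2. Training Orders

**Definition 2.3 (Rule).** A rule assigns a surrogate to every sequence satisfying Assumption 2.1. The rule is

- *$r$-parallel* if link $t$ depends only on the $p_i$ with $|i-t|\le r$;
- *forward* if link $t$ depends only on the $p_i$ with $i\le t$;
- *backward* if link $t$ depends only on the $p_i$ with $i\ge t$.

We write $N^r_{\rm par}$, $N_{\rm fwd}$ and $N_{\rm bwd}$ for the least $N$ for which a rule of the given kind is always $\epsilon$-accurate with $N$ codes.

A rule sees its permitted maps exactly and has unlimited computing power. Training each window separately, and each transcoder from two adjacent windows, corresponds to a 1-parallel rule. Every rule needs $N\ge(2\epsilon)^{-d}$, because the values of $D_0$ form an $\epsilon$-net.

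## 3. Approximation Theory

Throughout, $d\ge1$, $L\ge2$, $T\ge2$, and $0<\epsilon\le\epsilon_0$ for a sufficiently small $\epsilon_0=\epsilon_0(d)\le1/54$. The positive constants $c$ and $C$ depend only on $d$ and $L$.

### 3.1. Main Theorems

Our first result shows that parallel training cannot avoid the factor $T$.

**Theorem 3.1 (Parallel Training).** For every integer $r\ge0$,
$$\Big(\frac{T}{108(r+1)\epsilon}\Big)^d\le N^r_{\rm par}\le C\Big(\frac T\epsilon\Big)^d .$$
The lower bound holds even if predictions start only at time 0 and every $p_t$ is the time-one flow of a smooth vector field on $X$ with bounded derivative, uniformly in $t$ and $T$.

The proof is in Appendix B.1. Access to the past reduces $T$ to $\log T$, but does not remove it.

**Theorem 3.2 (Forward Training).**
$$c\,\epsilon^{-d}\max\Big\{\min(\log T,1/\epsilon)^d,\ (\log T)^{d-1}\Big\}\le N_{\rm fwd}\le C\Big(\frac{\log T}{\epsilon}\Big)^d .$$

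The proof is in Appendix B.2. Access to the future removes the horizon altogether.

**Theorem 3.3 (Backward Training).** There is $\gamma=\gamma(d,L)$ such that $N_{\rm bwd}\le C\epsilon^{-\gamma}$ for every $T$. If $d=1$, then $N_{\rm bwd}\le3L/\epsilon+4$.

The proof is in Appendix B.3. For $d\ge2$, the three theorems determine the number of bits in a latent code up to constant factors, with $r$ fixed:

| Training order | Bits per code |
|---|---|
| Parallel | $\Theta(\log T+\log(1/\epsilon))$ |
| Forward | $\Theta(\log\log T+\log(1/\epsilon))$ |
| Backward | $\Theta(\log(1/\epsilon))$ |

**Remark.** In the main theorems of [1], each state manifold is the image of the initial one, so every $p_t$ is onto. For such sequences, a forward rule needs only $O(\epsilon^{-d})$ codes. It follows the orbits of an $(\epsilon/L)$-net and encodes a later state through one of its preimages. The same is true if predictions start only at time 0. Under those assumptions, the gap between parallel and forward training is therefore $T^d$ up to constants. The lower bound in Theorem 3.2 arises when later windows must also accept states that earlier ones do not produce.

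### 3.2. Network Realization

The number of codes governs how accurately each network must be realized.

**Corollary 3.4.**

1. An $(\epsilon/2)$-accurate surrogate with $N$ codes yields ReLU encoders, transitions and decoders with latent space $\mathbb R^{2d+1}$, depth at most $C$, and at most $CN$ neurons each. The networks of link $t$ depend only on link $t$ of the surrogate. They are $\epsilon$-accurate even if the latent vector is perturbed by up to $1/(3N)$ after every encoding and every transition.
2. Suppose a rule produces arbitrary maps with latent space $[0,1]^m$ that stay $\epsilon$-accurate under all such perturbations of size at most $\eta$. Then a rule of the same kind exists with at most $(1+1/\eta)^m$ codes.

The proof is in Appendix B.4. By Part 2 and Theorem 3.1, a 1-parallel rule with latent space $[0,1]^d$ can tolerate only $\eta=O(\epsilon/T)$. This is the accuracy per link used in [1], so that requirement is optimal for parallel training. By Part 1 and Theorem 3.3, backward training gives links whose size and error tolerance are both independent of $T$. Our lower bounds concern latent precision. They do not bound the size of networks evaluated in exact real arithmetic.

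## 4. Conclusion

For stable dynamics, error accumulation is determined by what each link knows when it is built. It is linear in the horizon under parallel training, at most logarithmic under forward training, and absent under backward training.

Two gaps remain. For $d\ge2$ our exponent $\gamma$ is very large, and we do not know whether $\gamma=d$ is possible. For $T>2^{1/\epsilon}$, the two bounds in Theorem 3.2 do not match. We have also not considered sampling or optimization error.

## References

[1] B. Dahal, J. Cheng, H. Liu, R. Lai and W. Liao, *Data-driven model reduction using WeldNet: Windowed autoencoders for learning dynamics*, arXiv:2512.11090, 2025.

[2] H. Schaeffer, *Neural network approximation and structural complexity of semilinear PDEs with lower bounds*, arXiv:2610.40384, 2026.

[3] G. Pola, A. Girard and P. Tabuada, *Approximately bisimilar symbolic models for nonlinear control systems*, Automatica 44, 2008.

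[4] P. Dewilde and A.-J. van der Veen, *Time-Varying Systems and Computations*, Kluwer, 1998.

[5] I. Simon, *Factorization forests of finite height*, Theoret. Comput. Sci. 72, 1990.

[6] T. Colcombet, *A combinatorial theorem for trees*, ICALP, 2007. See also *On factorisation forests*, arXiv:cs/0701113.

[7] M. Ajtai et al., *The white-box adversarial data stream model*, PODS, 2022.

[8] Y. Wang, *Tight streaming lower bounds for deterministic approximate counting*, arXiv:2406.12149, 2024.

[9] R. E. Tarjan, *Efficiency of a good but not linear set union algorithm*, J. ACM 22, 1975.

[10] J. Lu, Z. Shen, H. Yang and S. Zhang, *Deep network approximation for smooth functions*, SIAM J. Math. Anal. 53, 2021.

[11] R. J. Gardner, *The Brunn–Minkowski inequality*, Bull. Amer. Math. Soc. 39, 2002.

## Appendix A. Helper Results

**Proposition A.1 (Summation).** Under Assumption 2.1, any $x,y_s,\dots,y_t\in X$ satisfy
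$$|y_t-F_{s,t}x|\le L\Big(|y_s-x|+\sum_{i=s+1}^t|y_i-p_iy_{i-1}|\Big).$$

*Proof.* Telescope along $F_{s,t}x,\ F_{s,t}y_s,\ F_{s+1,t}y_{s+1},\ \dots,\ y_t$. ∎

**Proposition A.2 (Covers).**

1. For an $\epsilon$-accurate surrogate, define
$$U_t(z)=\{F_{s,t}x:\ s\le t,\ x\in X,\ q_t\cdots q_{s+1}E_sx=z\}.$$
For each $t$, these sets cover $X$, have diameter at most $2\epsilon$, and satisfy
$$p_t(U_{t-1}(z))\subseteq U_t(q_tz).\tag{A.1}$$
2. Conversely, covers of $X$ by $N$ sets of diameter at most $\epsilon$, with maps $q_t$ satisfying (A.1), define an $\epsilon$-accurate surrogate with $N$ codes.

*Proof.* In Part 1, the choice $s=t$ gives the cover, $U_t(z)$ lies within $\epsilon$ of $D_tz$, and (A.1) is immediate. In Part 2, let $E_tx$ be the index of a set containing $x$, and let $D_tz$ be any point of $U_t(z)$. ∎

## Appendix B. Proof of Main Results

### B.1. Proof of Theorem 3.1

For the upper bound, use a $\delta$-net with $\delta=\epsilon/(L(T+1))$, round to it after every step, and apply Proposition A.1.

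For the lower bound, let $g_\theta$ be the time-one flow of $\dot x_i=\theta_ix_i(1-x_i)$:
$$g_\theta(x)_i=\frac{x_ie^{\theta_i}}{1-x_i+x_ie^{\theta_i}} .$$
Then $g_\theta\circ g_{\theta'}=g_{\theta+\theta'}$, and $g_\theta$ is $e^{|\theta|}$-Lipschitz. Put $n=\lfloor T/(2r+2)\rfloor$. If $n=0$, the bound $N\ge(2\epsilon)^{-d}$ suffices, so assume $n\ge1$.

Let $t_k=k(2r+2)$. Place $g_{\theta^k}$ at position $t_k-r-1$ for $k\in[n]$, and the identity elsewhere. Call $(\theta^1,\dots,\theta^k)$ *admissible* if all its partial sums lie in $[-1/3,1/3]^d$, and complete it with zeros. Since $e^{2/3}<2$, the resulting sequence satisfies Assumption 2.1. Taking $X\times\{t\}$ as the state manifold at time $t$, these flows also satisfy the three assumptions of [1].

The links at the times $t_k$ see none of the parameters. The composite transition from $t_{k-1}$ to $t_k$ sees only $\theta^k$.

Start from the centre of $X$. Let $A_k(z)$ be the set of sums of those admissible $k$-tuples that lead to code $z$ at time $t_k$. If the sum is $a$, the true state has coordinates $1/(1+e^{-a_i})$. This function has derivative at least $2/9$ on $[-1/3,1/3]$, so
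$$\operatorname{diam}A_k(z)\le9\epsilon\le1/6.$$

Given a nonempty $A_{k-1}(z)$, choose a point $a$ in it and put $\Theta=-a+[-1/6,1/6]^d$. Every $\theta^k\in\Theta$ admissibly extends every tuple represented in $A_{k-1}(z)$. Partition $\Theta$ according to the code to which $z$ is sent. Some part $\Theta'$, belonging to a code $z'$, has closure of volume at least $3^{-d}/N$. Moreover,
$$A_k(z')\supseteq A_{k-1}(z)+\Theta'.$$

The Brunn–Minkowski inequality [11] states that $\operatorname{vol}(A+B)^{1/d}\ge\operatorname{vol}(A)^{1/d}+\operatorname{vol}(B)^{1/d}$ for nonempty compact sets. Applying it to closures for $k=1,\dots,n$ gives $n/(3N^{1/d})\le9\epsilon$. Finally, $n\ge T/(4r+4)$. ∎

### B.2. Proof of Theorem 3.2

**Upper bound.** Put $\delta=\epsilon/(L(2+\log(T+1)))$, and fix a $\delta$-net with $n\le(1+1/\delta)^d$ points. We maintain a list of weighted points, calling a point *light* if its weight is at most $T+1$. At each time $t=0,\dots,T$:

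1. If $t\ge1$, move the existing points by $p_t$.
2. Add the net, giving each new point weight 1.
3. While two light points are within $\delta$, merge the lighter into the heavier, breaking ties arbitrarily. The latter keeps its position and receives the combined weight.

At most $(1+1/\delta)^d$ light points remain. The total weight is at most $(T+1)n$, so at most $n$ points are not light.

The codes are the list entries, and the decoder returns their positions. The transition follows an entry through the merges. The encoder does the same for a nearest new net point. This is a forward rule.

A merge displaces a point only while it is light, and at least doubles its weight. Each prediction is therefore displaced at most $1+\log(T+1)$ times, by at most $\delta$ each time. Proposition A.1 bounds the error by $\epsilon$.

**Lower bound.** Let $h\ge1$ satisfy $2^h-1\le T$, let $m\in\{d-1,d\}$ be positive, and put
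$$w=\frac1{2h+1},\qquad\delta=\frac{8m(2m+1)\epsilon}{h}.$$
Define the slabs
$$S_j=[0,1]^{d-1}\times[2jw,(2j+1)w],\qquad0\le j\le h.$$
We call the closed layers between them *buffers*. Let $\pi_j(x)$ consist of the first $m$ coordinates of $x-2jw\,\mathbf e_d$. The box $\Omega=\pi_j(S_j)$ does not depend on $j$. Let $\omega$ be its shortest side, and assume
$$C_1\epsilon\le\omega\tag{B.1}$$
for a sufficiently large $C_1=C_1(d)$. In particular, $\delta\le w$. We will prove that
$$N\ge\frac{c\,h\operatorname{vol}(\Omega)\,\delta^{-m}}{\kappa},\qquad\text{where }\kappa=2+\epsilon/w.\tag{B.2}$$

*Step 1: The maps.* For $j<h$ and $\theta\in\mathbb R^m\subseteq\mathbb R^d$ with $|\theta|\le w$, define $P_{j,\theta}$ as follows.

- For $x_d\le(2j+1)w$, it is the identity.
- For $x_d\ge(2j+2)w$, it is $x-2w\,\mathbf e_d+\theta$, clipped coordinatewise to $S_j$.
- In between, it is interpolated linearly in $x_d$.

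Thus $P_{j,\theta}$ lays $S_{j+1}$ on top of $S_j$ with shift $\theta$. It sends each slab into a slab by a nonexpansive map. It either fixes a buffer or sends it into a slab by a 2-Lipschitz map, since the two interpolated values differ by at most $w$. Every composition of these maps is therefore 2-Lipschitz on each slab and each buffer, and hence on $X$.

Take a complete binary tree of height $h$. For a node $v$, let $n(v)$ be its height and $j(v)$ the number of right turns from the root to $v$. List the nodes in post-order, and let $\tau(v)$ count the internal nodes up to and including $v$. For internal $v$, set
$$p_{\tau(v)}=P_{j(v),\theta_v},$$
where the $\theta_v$ are independent and uniform on $\{0,\pm\delta\mathbf e_1,\dots,\pm\delta\mathbf e_m\}$. The remaining maps are identities.

The children $v_{\rm l},v_{\rm r}$ of $v$ have times $\tau(v)-2^{n(v)-1}$ and $\tau(v)-1$. Put $I_v=\{\tau(v_{\rm l}),\dots,\tau(v_{\rm r})\}$. All maps applied after time $\tau(v_{\rm l})$, up to and including time $\tau(v)$, fix $S_{j(v)}$. Distinct internal nodes with the same $j(v)$ have disjoint sets $I_v$.

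*Step 2: The potential.* Fix an $\epsilon$-accurate forward rule and take the sets $U_t(z)$ of Proposition A.2. They depend only on $p_1,\dots,p_t$. For a nonempty $V\subseteq\Omega$ with bounding box $\prod_i[a_i,b_i]$, put
$$\varphi_V(y)=\sum_{i=1}^m\min(y_i-a_i,\ b_i-y_i).$$
This function increases with $V$. It equals a constant minus the $\ell^1$ distance from $y$ to the centre of the box.

Let $G_{t,j}$ be the maximum of $\varphi_V$ over the nonempty sets $V=\pi_j(U_t(z)\cap S_j)$, and let $N_{t,j}$ be the number of such $z$. The sets $V$ cover $\Omega$ and have diameter at most $2\epsilon$. Each $U_t(z)$ meets at most $\kappa$ slabs. Hence
$$0\le G_{t,j}\le m\epsilon\ \text{ on }\Omega,\qquad\sum_jN_{t,j}\le\kappa N.$$

By (A.1), $G_{t,j}$ does not decrease during a step that fixes $S_j$. If $p_t=P_{j,\theta}$ and $y\in\Omega$ is at least $(m+1)\epsilon+\delta$ from $\partial\Omega$, then also
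$$G_{t,j}(y+\theta)\ge G_{t-1,j+1}(y).\tag{B.3}$$
Indeed, a set $V$ attaining the maximum on the right has $\varphi_V(y)\ge0$. Each summand is at most $\epsilon$, so each is at least $-(m-1)\epsilon$. Thus $V$ lies within $(m+1)\epsilon$ of $y$ and is translated without clipping.

*Step 3: The gain at one node.* Let $B$ be the set of points of $\delta\mathbb Z^m$ lying in the middle half of every side of $\Omega$. Choose $y_{\rm root}$ uniformly from $B$, independently of the shifts, and set
$$y_{v_{\rm l}}=y_v,\qquad y_{v_{\rm r}}=y_v-\theta_v,\qquad g_v=G_{\tau(v),j(v)}(y_v).$$
All these points are within $h\delta$ of $B$. By (B.1), they satisfy the boundary condition for (B.3). Also by (B.1), $B$ has at least $4m$ points in each direction and $|B|\ge c\operatorname{vol}(\Omega)\delta^{-m}$.

Fix an internal $v$ and $t\in I_v$. Write $j=j(v)$, $G=G_{t,j}$ and $H=G_{\tau(v)-1,j+1}$. Step 2 gives
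$$g_v\ge\max\{G(y_v),H(y_v-\theta_v)\}\ge\frac{g_{v_{\rm l}}+g_{v_{\rm r}}}2+\frac{|G(y_v)-H(y_v-\theta_v)|}2.\tag{B.4}$$

Condition on all shifts except $\theta_v$. Because the rule is forward, $G$ and $H$ are now fixed. The point $y_v$ is uniform on a translate $B'$ of $B$ and is independent of $\theta_v$.

Call $y\in B'$ *good* if its $2m$ lattice neighbours lie in $B'$ and it is at least $\delta$ from the centres of all $N_{t,j}$ boxes defining $G$. There are at least $|B|/2-2^mN_{t,j}$ good points.

For a good $y$, a lattice step $\sigma$ toward the centre of a maximizing box gives $G(y+\sigma)\ge G(y)+\delta$. The two outcomes $(y_v,\theta_v)=(y,0)$ and $(y+\sigma,\sigma)$ both evaluate $H$ at $y$. Their absolute differences in (B.4) therefore sum to at least $\delta$. Distinct good points give disjoint pairs of outcomes, so
$$\mathbb Eg_v\ge\frac{\mathbb Eg_{v_{\rm l}}+\mathbb Eg_{v_{\rm r}}}2+\frac{\delta}{4(2m+1)}\Big(1-\frac{2^{m+1}\,\mathbb EN_{t,j(v)}}{|B|}\Big).\tag{B.5}$$

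*Step 4: Summation.* Average (B.5) over $t\in I_v$, then sum over internal nodes with weights $2^{n(v)-h}$. These weights total $h$. By the disjointness noted in Step 1,
$$\sum_v\frac{2^{n(v)-h}}{|I_v|}\sum_{t\in I_v}N_{t,j(v)}\le2^{1-h}\sum_{t<2^h}\sum_jN_{t,j}\le2\kappa N.$$
The leaves contribute nonnegative terms. Hence
$$m\epsilon\ge\mathbb Eg_{\rm root}\ge\frac{2m\epsilon}h\Big(h-\frac{2^{m+2}\kappa N}{|B|}\Big).$$
This gives $N\ge h|B|/(2^{m+3}\kappa)$, which proves (B.2).

Now take $m=d$, so that $\omega=\operatorname{vol}(\Omega)=w$. Choose the largest $h$ allowed by $2^h-1\le T$ and (B.1). Then $h\ge c\min(\log T,1/\epsilon)$ and $\kappa\le3$, and (B.2) gives $N\ge c(h/\epsilon)^d$. This proves the whole lower bound when $d=1$ or $\log T\le2/\epsilon$.

Otherwise, take $m=d-1$ and $h=\lfloor\log(T+1)\rfloor\ge1/\epsilon$. Then $\omega=\operatorname{vol}(\Omega)=1$ and $\kappa\le5\epsilon h$, and (B.2) gives $N\ge c\,h^{d-1}\epsilon^{-d}$. ∎

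### B.3. Proof of Theorem 3.3

We first show how to halve the diameter at a constant cost, and then iterate over scales.

Fix $K\ge1$. A *space* will be a nonempty subset of $X$ with a metric of diameter at most 1 and the following property:
$$\text{for }0<r\le R,\text{ a ball of radius }R\text{ contains at most }(KR/r)^d\text{ points at mutual distances}\ge r.\tag{B.6}$$
We denote all these metrics by $\rho$. A *chain* $\mathbf X=(X_t\to\cdots\to X_T)$ is a sequence of spaces joined by nonexpansive maps, for which we keep the notation $p_i$ and $F_{a,b}$. Removing its first space gives a chain $\mathbf X^+$.

**Lemma B.1 (Halving).** There is $N_0=N_0(d,K)$ with the following property. To every chain $\mathbf X$ one can assign a cover $(U_z(\mathbf X))_{z\in[N_0]}$ of its first space by sets of diameter at most $1/2$. If $t<T$, one can also assign a map $q:[N_0]\to[N_0]$ such that
$$p_{t+1}(U_z(\mathbf X))\subseteq U_{q(z)}(\mathbf X^+).$$

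*Proof.* Put
$$M=(5K)^d,\qquad\delta=\frac1{10(M+1)},\qquad h=\Big\lceil\frac5\delta\Big(\frac{5K}\delta\Big)^{2d}\Big\rceil+1,\qquad\eta=\frac\delta{100h}.$$
Append $X_{T+1}=X_T$, joined by the identity.

*Step 1: Checkpoints.* Working backward, we define times $c_0(t)\ge\cdots\ge c_h(t)>t$ and a *level* $\ell(t)\in[h]$. Start with $c_n(T)=T+1$ for all $n$. Let $\ell(t)$ be the least $n\in[h]$ such that
$$\rho(F_{t,c_n(t)}x,F_{t,c_n(t)}y)\le\rho(F_{t,c_{n-1}(t)}x,F_{t,c_{n-1}(t)}y)+\delta\qquad\text{for all }x,y\in X_t.\tag{B.7}$$
Then set $c_n(t-1)=t$ for $n\ge\ell(t)$, and $c_n(t-1)=c_n(t)$ for $n<\ell(t)$.

To see that $\ell(t)$ exists, take a $(\delta/5)$-net of $X_t$ with at most $(5K/\delta)^d$ points. Sum $\lfloor5\rho(F_{t,c_n(t)}x,F_{t,c_n(t)}y)/\delta\rfloor$ over its pairs. Each term is nondecreasing in $n$, and the sum lies in $\{0,\dots,h-1\}$. Two consecutive sums therefore agree term by term. This gives (B.7) on the net with error $\delta/5$, and everywhere with error $\delta$.

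With the convention $\ell(T+1)=0$, the time $c_n(t)$ is the first time after $t$ of level at most $n$. The checkpoints and the level at time $t$ depend only on the chain from time $t$ on.

*Step 2: Signatures.* For every space, fix an $\eta$-net $z_1,\dots,z_P$ with $P=\lceil(K/\eta)^d\rceil$, allowing repetitions. The *index* of a point is the least index of a nearest net point. The *type* of a space is the matrix $(\lfloor\rho(z_i,z_j)/\eta\rfloor)_{i,j}$. The *table* of a map $f$ between spaces sends $i$ to the index of $f(z_i)$.

A *history* of $\mathbf X$ is any extension of the chain to an initial time $k\le t$, together with a point $x\in X_k$. Its *endpoint* is $F_{k,t}x$. Write $c_n=c_n(t)$. Let $s_n$ be the last time in $(k,t]$ of level at most $n$, or $k$ if there is none. Then
$$k=s_0\le s_1\le\cdots\le s_h=t<c_h\le\cdots\le c_0.$$

For $n\in[h]$, count the times of level $n$ in $(s_{n-1},s_n]$. We say that $n$ has *kind* 0, 1 or 2 according as there are none, one, or at least two.

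- In kind 0, we have $s_n=s_{n-1}$.
- In kind 1, put $a_n=s_{n-1}$.
- In kind 2, let $a_n$ be the second to last of these times.

In kind 2 we have $\ell(a_n)=n$, $c_n(a_n)=s_n$ and $c_{n-1}(a_n)=c_{n-1}$. So (B.7) says that
$$F_{s_n,c_{n-1}}\text{ shrinks distances on }F_{a_n,s_n}(X_{a_n})\text{ by at most }\delta.\tag{B.8}$$

The *signature* of the history records:

- the index of $x$;
- for $0\le n\le h$, the type of $X_{s_n}$ and the table of $F_{s_n,c_n}$;
- for $n\in[h]$, the kind of $n$ and, in kinds 1 and 2, the table of $F_{a_n,s_n}$.

The number $N_0$ of possible signatures depends only on $d$ and $K$. Let $U_z(\mathbf X)$ be the set of endpoints of all histories with signature $z$. Histories with $k=t$ show that these sets cover $X_t$.

A history of $\mathbf X$ is also a history of $\mathbf X^+$. We check that its new signature is determined by its old signature and $\mathbf X$. Let $m=\ell(t+1)$.

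- Entries with $n<m$ do not change.
- For $n\ge m$, the new $s_n$ is $t+1$. Its type and its table toward $c_n(t+1)$ are read from $\mathbf X$.
- Every $n>m$ now has kind 0.
- The kind of $m$ increases by one, unless it is already 2. The new $a_m$ is the old $s_m$. Since $c_m(t)=t+1$, the required table of $F_{a_m,t+1}$ is the old table of $F_{s_m,c_m}$.

This defines $q$ and proves the required inclusion. The update is exact, so no rounding error accumulates in a signature. It remains to bound the diameters.

*Step 3: Comparing two histories.* Take two histories of $\mathbf X$ with the same signature, and mark the second by primes. They have the same checkpoints $c_n$. Write
$$Z_n=X_{s_n},\qquad\sigma_n=F_{s_{n-1},s_n},\qquad x_n=F_{s_0,s_n}x.$$
Since $Z_n$ and $Z_n'$ have the same type, the formula
$$\rho(y,y')=\min_i\big(\rho(y,z_i)+2\eta+\rho(z_i',y')\big),\qquad y\in Z_n,\ y'\in Z'_n,$$
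extends their metrics to the disjoint union. Each point of either half is within $3\eta$ of a point of the other. Also $\rho(x_0,x_0')\le4\eta$.

For $j\le n$, let $\Phi_{n,j}:Z_n\sqcup Z_n'\to X_{c_j}$ be the evolution to time $c_j$ in the respective history. This map is nonexpansive. For $j=n$, equality of the tables places the images of $z_i$ and $z_i'$ within $2\eta$ of each other. For $j<n$, compose with the common map $F_{c_n,c_j}$.

Suppose $n$ has kind 2. We claim that all $y\in\sigma_n(Z_{n-1})$ and $y'\in\sigma_n'(Z'_{n-1})$ satisfy
$$\rho(y,y')\le\rho(\Phi_{n,n-1}y,\Phi_{n,n-1}y')+\delta+10\eta.\tag{B.9}$$
Both points lie in the images of the respective maps $F_{a_n,s_n}$ and $F'_{a'_n,s'_n}$. These maps have the same table, so some $\hat y\in F_{a_n,s_n}(X_{a_n})$ is within $5\eta$ of $y'$. Apply (B.8) to $y,\hat y$, and use that $\Phi_{n,n-1}$ is nonexpansive.

Next, for every $n\in[h]$ and $u\in Z'_{n-1}$,
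$$\rho(\sigma_n'u,x_n)\le\rho(u,x_{n-1})+16\eta+\begin{cases}\delta&\text{in kind 2},\\0&\text{otherwise}.\end{cases}\tag{B.10}$$
To prove this, choose $y'\in Z'_{n-1}$ within $3\eta$ of $x_{n-1}$. Then $\rho(\sigma'_nu,\sigma'_ny')\le\rho(u,x_{n-1})+3\eta$. We bound $\rho(\sigma_n'y',x_n)$ in each case.

- In kind 0, it is at most $3\eta$, because both maps are identities.
- In kind 1, it is at most $5\eta$, because $\sigma_n$ and $\sigma_n'$ have the same table.
- In kind 2, the images of $\sigma_n'y'$ and $x_n$ under $\Phi_{n,n-1}$ are those of $y'$ and $x_{n-1}$ under $\Phi_{n-1,n-1}$. They are within $3\eta$, so (B.9) gives the bound $\delta+13\eta$.

*Step 4: Only boundedly many levels contribute.* Summing (B.10) would give an error of order $h\delta$, which is useless. Instead, we follow the second history and reset it whenever it strays from the first.

Put $u_0=x_0'$ and $v_n=\sigma_n'u_{n-1}$. Call $n$ a *reset* if it has kind 2 and $\rho(v_n,x_n)\ge3\delta$. At a reset, choose $u_n\in Z_n'$ within $3\eta$ of $x_n$. Otherwise put $u_n=v_n$.

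We have $\rho(u_n,x_n)<3\delta$ at $n=0$ and at every $n$ of kind 2. Therefore (B.10) gives, for all $n\in[h]$,
$$\rho(v_n,x_n)\le4\delta+16h\eta\le5\delta-3\eta.\tag{B.11}$$

For each reset $b$, let $b^-$ be the previous reset, or 0 if there is none. Choose a point of $Z_b$ within $3\eta$ of $v_b$, and evolve it along the first history to a point $\xi_b\in X_t$. For $\xi\in X_t$, put
$$\Delta_j(\xi)=\rho(F_{t,c_j}\xi,F_{t,c_j}x_h).$$
This quantity is nondecreasing in $j$. We have
$$\rho(\xi_b,x_h)\le5\delta,\qquad\Delta_{b-1}(\xi_b)\ge2\delta-13\eta,\qquad\Delta_{b^-}(\xi_b)\le7\eta.\tag{B.12}$$
The first bound follows from (B.11). The second follows from (B.9), applied to $x_b$ and $v_b$. For the third, $v_b$ is obtained by evolving $u_{b^-}$ without a reset. Thus the images of $v_b$ and $x_b$ under $\Phi_{b,b^-}$ are those of $u_{b^-}$ and $x_{b^-}$ under $\Phi_{b^-,b^-}$, and these are within $4\eta$.

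If $b<\tilde b$ are resets, then $b-1\le\tilde b^-$, and so $\Delta_{b-1}(\xi_{\tilde b})\le7\eta$. At time $c_{b-1}$, the orbit of $\xi_{\tilde b}$ has almost rejoined that of $x_h$, while the orbit of $\xi_b$ has not. Since the maps are nonexpansive,
$$\rho(\xi_b,\xi_{\tilde b})\ge2\delta-20\eta\ge\delta.$$
All the $\xi_b$ lie in a ball of radius $5\delta$. By (B.6), there are at most $M$ resets.

Each reset moves the point by at most $5\delta$, and the maps $\sigma_n'$ do not expand these moves. Hence $\rho(x_h',u_h)\le5\delta M$, while $\rho(u_h,x_h)\le5\delta$. The glued distance between the two copies of $X_t$ is at least the distance in $X_t$. The two endpoints are therefore within $5\delta(M+1)=1/2$. ∎

**Proof of Theorem 3.3 for general $d$.** Define
$$\rho_t(x,y)=\max_{t\le j\le T}|F_{t,j}x-F_{t,j}y|.$$
This metric depends only on $p_{t+1},\dots,p_T$ and lies between $|x-y|$ and $L|x-y|$. Each $p_t$ is nonexpansive from $\rho_{t-1}$ to $\rho_t$. Every subset of $X$, with any positive multiple of $\rho_t$, satisfies (B.6) for $K=3L$.

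By induction on $i$, we construct covers $(U^i_t(z))_{z\in[N_0]^i}$ of $X$ by sets of $\rho_t$-diameter at most $L2^{-i}$, together with maps $q_t^i$ satisfying (A.1). The cover at time $t$ will depend only on $p_{t+1},\dots,p_T$, and $q^i_t$ only on $p_t,\dots,p_T$.

For $i=0$, use the single set $X$. Given stage $i$ and a nonempty $U_t^i(z)$, follow the code $z$ until time $T$. The corresponding sets, with metrics $2^i\rho_j/L$, form a chain. Lemma B.1 covers its first space by sets $U_t^{i+1}(z,z')$ of the required diameter.

Removing the first space gives exactly the chain of the code $q_{t+1}^iz$. We may therefore put
$$q^{i+1}_{t+1}(z,z')=(q^i_{t+1}z,\ q(z')),$$
with $q$ from the lemma. Empty sets are refined by empty sets. This completes the induction.

For $i=\lceil\log(L/\epsilon)\rceil$, Proposition A.2 gives an $\epsilon$-accurate backward rule with $N_0^i\le C\epsilon^{-\gamma}$ codes, where $\gamma=\log N_0$. ∎

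**Proof of Theorem 3.3 for $d=1$.** Replace $\rho_t(x,y)$ by the $\rho_t$-length of the segment $[x,y]$. This identifies $X$ with an interval $J_t\subset\mathbb R$ of length at most $L$, in which distances dominate the original ones. The maps $p_t:J_{t-1}\to J_t$ are nonexpansive, since the image of a segment traverses the segment between the images of its endpoints.

Put $\lambda=\epsilon/3$. A *pattern* is a two-sided infinite sequence of closed intervals of length $\lambda$, called *zones*, with disjoint interiors and gaps shorter than $\lambda$. A *cell* is the convex hull of two consecutive zones. The cells cover $\mathbb R$ and have length less than $\epsilon$. At most $L/\lambda+4$ of them meet $J_t$.

Choose any pattern at time $T$. Given the pattern at time $t$, extend $p_t$ to a nonexpansive map $f$ on $\mathbb R$ that is constant on each side of $J_{t-1}$. Choose a cell $V_0$ containing its value on the left side.

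Move to the right until $f$ is about to leave $V_0$, at a point $u_1$. Then $f(u_1)$ is the outer endpoint of a zone of $V_0$. Let $V_1$ be the other cell containing that zone. Since $f$ is nonexpansive,
$$f([u_1-\lambda,u_1])\subseteq V_0\cap V_1.$$
The value $f(u_1)$ is at least $\lambda$ from both endpoints of $V_1$, so the next exit $u_2$ satisfies $u_2\ge u_1+\lambda$. Continue in this way. There are finitely many exits, say $n$, and we put $u_0=-\infty$ and $u_{n+1}=+\infty$.

The intervals $[u_i-\lambda,u_i]$, $i\in[n]$, have disjoint interiors. Add further zones to complete them to a pattern at time $t-1$. Each new cell lies in some $[u_i-\lambda,u_{i+1}]$, which $f$ maps into $V_i$. Intersecting the cells with the intervals $J_t$ gives covers satisfying (A.1). Proposition A.2 then gives a backward rule with at most $3L/\epsilon+4$ codes. ∎

### B.4. Proof of Corollary 3.4

For Part 1, we use shifted grids and a median, in the spirit of [10]. Put $a=\epsilon/(2L)$. Take $2d+1$ cubical grids of side $a$, shifted along the diagonal by successive multiples of $a/(2d+1)$. Call $x$ *clear* for a grid if it is at least $a/(6d+3)$ from all hyperplanes of that grid. Each coordinate of $x$ spoils at most one grid, so $x$ is clear for at least $d+1$ grids.

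Assign one latent coordinate to each grid, and choose a representative in $X$ for each cell meeting $X$. On clear points, one hidden layer computes the integer coordinates of the cell, and a linear combination numbers the cells. A second hidden layer returns $z/N$, where $z$ is the code of the representative. This takes $O(a^{-d})$ neurons, which is $O(N)$ because $N\ge\epsilon^{-d}$.

Implement the transition and the decoder on each latent coordinate by piecewise linear functions that are constant on every interval $[(z-1/3)/N,(z+1/3)/N]$. Each takes $O(N)$ neurons and is unaffected by the permitted perturbations.

Every clear grid now gives a prediction with error at most $La+\epsilon/2=\epsilon$. The coordinatewise median of the $2d+1$ predictions has the same bound. It is computed by a fixed ReLU network of minima and maxima.

For Part 2, round the latent vector to a fixed $\eta$-net of $[0,1]^m$ after every encoding and every transition. Rounding is a permitted perturbation, and it does not change which maps a link depends on. ∎
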